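# A Short Proof of Existence and Consistency for Least Squares Estimates of Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banks and Thompson studied the least squares estimation of a probability measure on a compact metric space from aggregate data. We give a short, self-contained proof of their existence and consistency theorems under the original hypotheses. A measurable estimator exists when the cost is measurable in the data and continuous in the measure. It is strongly consistent for a continuous, identifiable model on a compact design space, provided the design has a limiting distribution and the errors are i.i.d. with mean zero and finite variance. The proof uses two elementary devices. Coding points by real numbers gives both the compactness of the space of measures and the measurable estimator. Taking the square root of the cost reduces uniform convergence to the triangle inequality.

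Mathematics Subject Classification: 62G07, 62J02, 60B10.

Key words: least squares; aggregate data; Prohorov metric; measurable selection; strong consistency.

## 1 Motivation

Nonlinear regression usually seeks one parameter value that explains a set of measurements. With aggregate data, each member of a population has its own parameter $\theta\in\Theta$ and its own response $y(t;\theta)$, and only the population mean is measured. The unknown is then the distribution of $\theta$. Examples include growth rates in size-structured populations [3] and the transport of alcohol through the skin [1].

Let $\mathcal P(\Theta)$ denote the Borel probability measures on $\Theta$. The typical model for the mean response is

$$v(t;P)=\int_\Theta y(t;\theta)\,dP(\theta),$$

although our arguments use only the continuity of $v$ and not this integral form. At design points $t_1,t_2,\dots$ one observes

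$$V_j=v(t_j;P_0)+\mathcal E_j, \tag{1.1}$$

where $P_0$ is the true distribution and the $\mathcal E_j$ are random errors. Write $\vec V=(V_1,\dots,V_n)$ and

$$J_n(\vec z,P)=\sum_{j=1}^n\big(z_j-v(t_j;P)\big)^2,\qquad \vec z\in\mathbb R^n. \tag{1.2}$$

A least squares estimator $P_n$ is a minimizer of $J_n(\vec V,\cdot)$ over $\mathcal P(\Theta)$. Two questions arise. Can $P_n$ be chosen as a measurable function of the data? Does it converge to $P_0$?

Banks and Thompson [4, Theorems 4.1–4.3] answer both questions affirmatively. They obtain the compactness of $\mathcal P(\Theta)$ through tightness and completeness, and they build the estimator one weight at a time on spaces of discrete measures. For consistency they follow Banks and Fitzpatrick [2]. They prove convergence of the cost at each measure, construct a common exceptional set, establish equicontinuity, and apply the Arzelà–Ascoli theorem. The same sequence of steps appears in the more recent work [1].

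The shortest earlier route known to us is that of Jennrich [7] for compact Euclidean parameter sets. There the cost is expanded into a noise term, a cross term and a design term. The cross term is made uniformly small by the Cauchy–Schwarz inequality, a law of large numbers for the size of the noise, and a finite cover. The design term needs its own uniform limit. Van de Geer [6] develops a related approach using entropy conditions.

Here no term is treated uniformly on its own. The quantity $(J_n/n)^{1/2}$ is a distance from the data, so it is Lipschitz in the regression function with constant one, *whatever the noise may be*. Uniform convergence then follows directly from convergence at single points. For existence, we label the measures by real numbers and take the minimizer with the smallest label. The same labelling, applied to $\Theta$, proves that $\mathcal P(\Theta)$ is compact. These devices are classical, and we credit them where they appear. Our contribution is the short proof that they give together.

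Beyond basic measure theory and metric topology, we use only the following textbook facts.

- **Helly's selection theorem** [9, Ch. VIII]. A uniformly bounded sequence of nondecreasing functions on an interval has a pointwise convergent subsequence.
- **Kolmogorov's strong laws** [13, Ch. IV, §3]. If $X_j$ are i.i.d. and integrable, then $n^{-1}\sum_{j\le n}X_j\to E[X_1]$ almost surely. If $X_j$ are independent with mean zero and bounded variances, then $n^{-1}\sum_{j\le n}X_j\to0$ almost surely.

Section 2 recalls the Prohorov metric, and Section 3 gives the coding and the compactness. Section 4 proves the three theorems, numbered as in [4]. Section 5 treats other error models.

## 2 The Prohorov Metric

Throughout, $(\Theta,d)$ is a nonempty compact metric space. For $F\subset\Theta$ put $F^\epsilon=\{\theta: d(\theta,F)<\epsilon\}$, with $\emptyset^\epsilon=\emptyset$. The Prohorov distance [12] is

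$$\rho(P,Q)=\inf\{\epsilon>0:\ P(F)\le Q(F^\epsilon)+\epsilon\text{ and }Q(F)\le P(F^\epsilon)+\epsilon\text{ for all Borel }F\}.$$

It is a metric. The inclusion $(F^\epsilon)^\delta\subset F^{\epsilon+\delta}$ gives the triangle inequality, and measures at distance zero agree on closed sets and hence are equal. We say that $P_m\to P$ *weakly* if $\int f\,dP_m\to\int f\,dP$ for every $f\in C(\Theta)$.

**Lemma 2.1.** *Let $\xi_m$ and $\xi$ be $\Theta$-valued random variables with laws $P_m$ and $P$. If $\xi_m\to\xi$ pointwise, then $P_m\to P$ both in $\rho$ and weakly.*

*Proof.* Fix $\epsilon>0$. For large $m$, the event $\{d(\xi_m,\xi)\ge\epsilon\}$ has probability at most $\epsilon$. Outside this event, $\xi_m\in F$ implies $\xi\in F^\epsilon$, and $\xi\in F$ implies $\xi_m\in F^\epsilon$. Thus $\rho(P_m,P)\le\epsilon$. Weak convergence follows from bounded convergence. □

## 3 Two Useful Results

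The first result is a form of the Alexandroff–Hausdorff theorem, which says that every nonempty compact metric space is a continuous image of the Cantor set [8, Theorem 4.18]. The function $h$ below is, up to a factor, Szpilrajn's characteristic function of a sequence of sets [15].

**Lemma 3.1.** *Let $(X,d)$ be a nonempty compact metric space. There are a compact set $K\subset\mathbb R$, a Borel map $h:X\to K$ and a continuous map $\varphi:K\to X$ such that $\varphi(h(x))=x$ for all $x\in X$.*

*Proof.* Let $U_1,U_2,\dots$ be a base of open sets. Put

$$h(x)=\sum_{k=1}^\infty3^{-k}\mathbf 1_{U_k}(x),$$

and let $K$ be the closure of $h(X)$. If $U_k$ is the first set containing exactly one of $x$ and $y$, then $|h(x)-h(y)|\ge3^{-k}-\sum_{i>k}3^{-i}=3^{-k}/2$.

Given $\epsilon>0$, choose $N$ so that those of $U_1,\dots,U_N$ with diameter less than $\epsilon$ cover $X$. If $|h(x)-h(y)|<3^{-N}/2$, then $x$ and $y$ lie in the same sets among $U_1,\dots,U_N$, so $d(x,y)<\epsilon$. Hence $h$ is injective and its inverse is uniformly continuous. Since $X$ is complete, the inverse extends to a continuous map $\varphi:K\to X$. □

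The second result is due to Prohorov [12]. We deduce it from Lemma 3.1 using quantile functions, in the manner of Skorokhod's representation [14].

**Proposition 3.2.** *The space $(\mathcal P(\Theta),\rho)$ is compact, and convergence in $\rho$ implies weak convergence.*

*Proof.* Take $K,h,\varphi$ from Lemma 3.1 with $X=\Theta$. Given a sequence $P_m$ in $\mathcal P(\Theta)$, let

$$q_m(u)=\min\{c\in K:\ P_m(h\le c)\ge u\},\qquad 0<u<1,$$

be the quantile function of $h$ under $P_m$. The minimum exists because distribution functions are right continuous. For $c\in K$ we have $q_m(u)\le c$ exactly when $u\le P_m(h\le c)$. So the law of $q_m$ under Lebesgue measure is the law of $h$ under $P_m$, and therefore $\varphi\circ q_m$ has law $P_m$.

By Helly's theorem, a subsequence of the $q_m$ converges pointwise to a nondecreasing function $q:(0,1)\to K$. Along it, $\varphi\circ q_m\to\varphi\circ q$. By Lemma 2.1, the corresponding $P_m$ converge to the law of $\varphi\circ q$, both in $\rho$ and weakly. This proves compactness.

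If $\rho(P_m,P)\to0$, the same argument shows that every subsequence has a further subsequence converging in both senses to one limit, which must be $P$. Hence $P_m\to P$ weakly. □

## 4 Existence and Consistency of the Estimator

### 4.1 Existence of the Estimator

General results on measurable minimizers are given in [7, Lemma 2] and [5], but we need neither. We break ties by the order of the real line, a familiar way of constructing Borel cross sections (compare [10, Ch. I]).

**Theorem 4.1.** *Let $J_n:\mathbb R^n\times\mathcal P(\Theta)\to\mathbb R$ be Borel measurable in its first argument and $\rho$-continuous in its second. Then there is a Borel map $\hat P_n:\mathbb R^n\to\mathcal P(\Theta)$ such that*

$$J_n(\vec z,\hat P_n(\vec z))=\min_{P\in\mathcal P(\Theta)}J_n(\vec z,P)\qquad\text{for every }\vec z\in\mathbb R^n.$$

*Proof.* By Proposition 3.2 and Lemma 3.1, there is a continuous map $\varphi$ from a compact set $K\subset\mathbb R$ onto $\mathcal P(\Theta)$. For $a\in(-\infty,\infty]$ put

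$$m_a(\vec z)=\min\{J_n(\vec z,\varphi(c)):\ c\in K,\ c\le a\},$$

with $\min\emptyset=\infty$. By continuity, this is also the infimum over a fixed countable dense subset of $K\cap(-\infty,a]$, so $m_a$ is Borel. Let $\hat c(\vec z)$ be the smallest point of $K$ at which $m_\infty(\vec z)$ is attained. For every real $a$,

$$\{\hat c\le a\}=\{m_a=m_\infty\}.$$

Thus $\hat c$ is Borel, and $\hat P_n=\varphi\circ\hat c$ is the required map. □

### 4.2 Consistency of the Estimator

We now return to the model (1.1) and the cost (1.2). The hypotheses are those of [4].

**(A1)** The errors $\mathcal E_1,\mathcal E_2,\dots$ are i.i.d. on a probability space $(\Omega,\Sigma_\Omega,P_\Omega)$.

**(A2)** They have mean zero and variance $\sigma^2<\infty$.

**(A3)** $\Theta$ is a compact metric space, and $\mathcal P(\Theta)$ carries the metric $\rho$.

**(A4)** The design points $t_1,t_2,\dots$ lie in a compact space $T$.

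**(A5)** The map $P\mapsto v_P:=v(\cdot\,;P)$ is continuous from $\mathcal P(\Theta)$ into $(C(T),\|\cdot\|_\infty)$.

**(A6)** For some measure $\mu$ on $T$, we have $n^{-1}\sum_{j\le n}g(t_j)\to\int_Tg\,d\mu$ for every $g\in C(T)$.

**(A7)** $P_0$ is the only minimizer of

$$J_0(P)=\sigma^2+\int_T(v_{P_0}-v_P)^2\,d\mu .$$

Under (A5) the cost (1.2) is continuous, so Theorem 4.1 provides a measurable estimator $\hat P_n(\vec V)$. We work with the square roots

$$R_n(P)=\Big(\tfrac1nJ_n(\vec V,P)\Big)^{1/2},\qquad R(P)=J_0(P)^{1/2}.$$

Treating a root mean square criterion as a distance is an old idea. Pollard [11], for example, uses it to prove the consistency of $k$-means.

**Theorem 4.2.** *Assume (A1)–(A6). There is an event $A$ with $P_\Omega(A)=1$ on which $\frac1nJ_n(\vec V,P)\to J_0(P)$ uniformly in $P\in\mathcal P(\Theta)$.*

*Proof.* Fix $P$. The numbers $a_j=v_{P_0}(t_j)-v_P(t_j)$ are bounded, so the two strong laws and (A6) give

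$$R_n(P)^2=\frac1n\sum_{j=1}^n\mathcal E_j^2+\frac2n\sum_{j=1}^na_j\mathcal E_j+\frac1n\sum_{j=1}^na_j^2\ \longrightarrow\ R(P)^2\quad\text{almost surely.} \tag{4.1}$$

Now $R_n(P)$ is the distance from $\vec V$ to $(v_P(t_j))_{j\le n}$ in the norm $(n^{-1}\sum_jx_j^2)^{1/2}$, and this norm is at most $\max_j|x_j|$. By the triangle inequality,

$$|R_n(P)-R_n(Q)|\le\|v_P-v_Q\|_\infty \tag{4.2}$$

for all $n$, $P$, $Q$ and all outcomes. Letting $n\to\infty$ at an outcome where (4.1) holds for both $P$ and $Q$ shows that $R$ also satisfies (4.2). In particular, $R$ is continuous and hence bounded.

By (A5) and Proposition 3.2, the functions $v_P$ form a compact subset of $C(T)$. For each $k$, choose a finite set $F_k\subset\mathcal P(\Theta)$ such that every $v_P$ is within $1/k$ of some $v_Q$ with $Q\in F_k$. Applying (4.2) to $R_n$ and to $R$ gives

$$\Delta_n:=\sup_P|R_n(P)-R(P)|\le\frac2k+\max_{Q\in F_k}|R_n(Q)-R(Q)|.$$

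Let $A$ be the event that (4.1) holds at every point of the countable set $\bigcup_kF_k$. Then $P_\Omega(A)=1$, and $\Delta_n\to0$ on $A$. Finally, $|R_n^2-R^2|\le\Delta_n(\Delta_n+2\max R)$. □

**Theorem 4.3.** *Assume (A1)–(A7). On the event $A$, every sequence of minimizers $P_n$ of $J_n(\vec V,\cdot)$ converges to $P_0$, both in $\rho$ and weakly. In particular, the estimators $\hat P_n(\vec V)$ are strongly consistent.*

*Proof.* Since $P_n$ minimizes $R_n$,

$$R(P_n)\le R_n(P_n)+\Delta_n\le R_n(P_0)+\Delta_n\le R(P_0)+2\Delta_n.$$

On $A$, every subsequential limit $P$ of the $P_n$ therefore satisfies $R(P)\le R(P_0)$, and so equals $P_0$ by (A7). By Proposition 3.2, $P_n\to P_0$ in $\rho$ and weakly. □

## 5 Extensions to Other Error Models

The following variants, which are also discussed in [4], need no new argument.

*Weighted least squares.* Suppose $\mathcal E_j=w(t_j)\eta_j$, where $w\in C(T)$ is known and strictly positive and the $\eta_j$ satisfy (A1) and (A2). Apply Section 4 to the data $V_j/w(t_j)$ and the model $v/w$. Condition (A5) is preserved because $w$ is bounded away from zero. Condition (A7) is preserved because it says exactly that $\mu(v_P\ne v_{P_0})>0$ whenever $P\ne P_0$.

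*Vector observations.* For observations in $\mathbb R^l$, replace squares and products by squared Euclidean norms and inner products, and put $\sigma^2=E|\mathcal E_1|^2<\infty$. Then (4.1) and (4.2) hold for the same reasons as before.

*Incidental parameters.* Apart from the assertion of weak convergence, Section 4 uses only that $\mathcal P(\Theta)$ is a compact metric space. It therefore applies to the joint estimation of $(P,\psi)\in\mathcal P(\Theta)\times\Psi$, provided $\Psi$ is a compact metric space and (A5) and (A7) hold for the pair.

In addition, (A1) and (A2) enter the proofs only through (4.1). Theorems 4.2 and 4.3 thus remain true for any error sequence for which (4.1) holds at each fixed $P$.

## 6 Concluding Remarks

In the earlier proofs, the increments of the squared cost in $P$ involve the noise, so their size must be controlled by a law of large numbers. The bound (4.2) does not involve the noise. It replaces the equicontinuity estimates of [1, 4], as well as the separate uniform limits for the cross and design terms in [7]. Lemma 3.1 replaces the tightness theory, the approximation by discrete measures and the inductive construction of a minimizer in [4].

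We have treated only existence and consistency. Numerical approximation of the estimator is a separate question, for which we refer to [4, Section 5] and [1].
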